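\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\Perr}{\mathbb P_{\rm err}}
\newcommand{\ii}{\mathrm i}

\begin{document}
\title{Compressed Hypothesis Testing with an Unknown Anomaly:\\ How Much to Mix?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In compressed hypothesis testing, $k$ anomalous random variables among $n$ are located from linear measurements, each taken on a fresh realization. We determine how much of the optimal error exponent is lost when $k$ and the nominal density are known, the sensing vectors are predetermined, and the anomalous density is unknown. For every fixed self-decomposable nominal density of finite variance, such as a Gaussian, Laplace or gamma density, the smallest worst-case loss is a factor $\Theta(k+\log n)$. For a Gaussian nominal density and $k=o(\log n)$, the factor is $(1+o(1))\ln n$. The upper bound is attained by unweighted sums over pools whose sizes follow a harmonic distribution with a uniform correction. The lower bounds hold even if the decoder is told the anomalous density, and for one anomaly among Gaussian variables the bound $\ln n$ also holds for adaptive measurements. Some assumption on the nominal density is needed: for every $n$ we construct one for which the loss has order $n$ already at $k=1$.
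\end{abstract}

\section{Introduction}

In network monitoring and spectrum sensing, one observation often combines many random sources, and the task is to find the few that behave abnormally. Normal behavior can usually be modeled in advance. The behavior of a fault usually cannot, so the measurements have to be designed without it.

Xu and Lai \cite{XL} and Cho, Xu and Lai \cite{CXL} formulated this task as \emph{compressed hypothesis testing}. Of $n$ independent random variables, $k$ have density $f_2$ and the others have density $f_1$. Each measurement is a linear combination of fresh realizations. With both densities known, Cho, Xu and Lai expressed the error exponent through their outer conditional Chernoff information, showed that mixing can increase it, and found the optimal design for one Gaussian variable with a shifted mean. They left the case of an unknown $f_2$ open \cite[Sec.~IX]{CXL}.

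The conventional method for an unknown $f_2$ is to observe the variables separately. For finite alphabets, one outlier and known $f_1$, Li, Nitinawarat and Veeravalli \cite{LNV} proved that a generalized likelihood test then has the same exponent as the test that knows $f_2$. Once mixing is allowed, however, knowledge of $f_2$ also guides the choice of sensing vectors. Against that benchmark, separate observations can lose a factor of order $n$. We ask for the smallest factor that one scheme can guarantee for all $f_2$ at once, and call it the \emph{price of universality}.

The closest work with mixed observations is by Durgin et al.\ \cite{Durgin}. They use Gaussian sensing matrices and prove the consistency of decoders that need only a gap in second moments or variances. They do not compare with the optimal exponent. Recent work on outlier testing with unknown distributions \cite{Geiger,ZZ,TFM} observes the sources individually. We know of no earlier bound on the price beyond the factor $n$ given by separate observations. A logarithmic cost for an unknown scale is familiar from fixed-budget best-arm identification \cite{ABM,CL}, and our harmonic weights follow the same idea. Here they have to compete with all real sensing vectors and all anomalous densities, and a second cost, linear in $k$, appears.

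We make four contributions, summarized in Table~\ref{tbl}. Firstly, for self-decomposable $f_1$, we give a scheme with coefficients in $\{0,1\}$ whose exponent is within a factor $O(k+\log n)$ of the optimum for every $f_2$. Secondly, we show that the logarithm is necessary for every such $f_1$ of finite variance, with the exact leading constant for Gaussian $f_1$. Thirdly, we show that a factor $k/25$ is necessary for every $f_1$. Finally, we construct nominal densities, depending on $n$, for which separate observations are minimax optimal up to a constant when $k=1$.

\begin{table}[t]
\caption{Bounds on the price of universality $R(n,k,f_1)$}
\label{tbl}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Nominal density} & \textbf{Bound} & \textbf{Theorem}\\ \hline\hline
Self-decomposable & $R\le(2+\epsilon)\log n+C_\epsilon k$ & \ref{thm:upper}\\ \hline
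Self-decomposable and symmetric & $R\le(1+\epsilon)\log n+C_\epsilon k$ & \ref{thm:upper}\\ \hline
Gaussian & $R\ge\log n$ & \ref{thm:gauss}\\ \hline
Finite variance, bounded below on an interval & $R\ge c(f_1)\log(n/2k)$ & \ref{thm:general}\\ \hline
Arbitrary & $k/25\le R\le n$ & \ref{thm:k}\\ \hline
A density constructed for each $n$, with $k=1$ & $R\ge(n-1)/9$ & \ref{thm:n}\\ \hline
\end{tabular}
\end{table}

Section~\ref{sec:model} defines the price. Section~\ref{sec:upper} presents and analyzes the universal scheme. Sections~\ref{sec:scale} and~\ref{sec:direction} give four examples that prove the lower bounds, and Section~\ref{sec:conclusion} concludes.

\textbf{Notations}: Logarithms are natural, $[n]=\{1,\dots,n\}$, and $f^{*s}$ is the $s$-fold convolution of $f$. The density of $\cN(0,t)$ is $\varphi_t$, and $\varphi=\varphi_1$. Relative entropy is $D(\cdot\|\cdot)$. For $0<\lambda<1$ we put
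\[
\Psi_\lambda(p,q)=-\log\int p^\lambda q^{1-\lambda},\qquad B(p,q)=\Psi_{1/2}(p,q),\qquad H^2(p,q)=\int(\sqrt p-\sqrt q)^2 .
\]
Constants written $C_\epsilon$ depend only on $\epsilon$.

\section{Mathematical Models}\label{sec:model}

Let $1\le k<n$, and let $f_1\ne f_2$ be probability densities on $\R$. The variables $X_1,\dots,X_n$ are independent. Those in an unknown $k$-set $K$ have density $f_2$, and the others have density $f_1$. We observe
\[
Y^j=\langle a^j,X^j\rangle,\qquad j=1,\dots,m,
\]
where the $X^j$ are independent copies of $X=(X_1,\dots,X_n)$. Rescaling a sensing vector changes nothing, so we normalize it when convenient. For a set $K\subseteq[n]$ of any size, $p_{a,K}$ denotes the density of $\langle a,X\rangle$ when $K$ is the anomalous set.

A \emph{scheme} $\Sigma$ specifies, for each $m$, predetermined nonzero vectors $a^1,\dots,a^m$ and a decoder $\hat K$. Let $\Perr$ be its largest error probability over all $k$-sets. With $n$ and $k$ fixed, put
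\[
E(\Sigma,f_2)=\liminf_{m\to\infty}-\frac1m\log\Perr,\qquad E^*(f_2)=\sup_\Sigma E(\Sigma,f_2).
\]
Thus $E^*(f_2)$ is the optimal exponent when both the design and the decoder are tuned to $f_2$.

\begin{definition}[Price of Universality]
A scheme, which may depend on $n$, $k$ and $f_1$, is \emph{$\rho$-universal} if $E^*(f_2)\le\rho\,E(\Sigma,f_2)$ for every density $f_2\ne f_1$. The price $R(n,k,f_1)$ is the infimum of the $\rho$ for which such a scheme exists.
\end{definition}

For a probability measure $\pi$ on the unit sphere, the outer conditional Chernoff information of \cite{CXL} and the corresponding exponent are
\[
OC_\pi(K,K')=\sup_{0<\lambda<1}\E_{a\sim\pi}\Psi_\lambda(p_{a,K},p_{a,K'}),\qquad
E(\pi,f_2)=\min_{K\ne K',\ |K|=|K'|=k}OC_\pi(K,K').
\]
The next lemma is the form of \cite[Lemma VI.1]{CXL} that we need. Since our designs may change with $m$, we prove it in the Appendix.

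\begin{lemma}\label{lem:reduce}
\begin{enumerate}
\item[(i)] For every scheme $\Sigma$ there is a $\pi$, depending only on its sensing vectors, such that $E(\Sigma,f_2)\le E(\pi,f_2)$ whenever $B(f_1,f_2)<\infty$.
\item[(ii)] If $\pi$ has finite support, then $E^*(f_2)\ge\min\E_\pi B(p_{a,K},p_{a,K'})$, where the minimum is over distinct $k$-sets.
\end{enumerate}
\end{lemma}

All our lower bounds on $R$ go through (i), so they remain valid if the decoder is told $f_2$. We also use the following standard properties.
\begin{enumerate}
\item[(P1)] $\Psi_\lambda$ is nonnegative, concave in $\lambda$, and additive over independent components. It satisfies the data processing inequality.
\item[(P2)] A nonnegative concave $\psi$ on $(0,1)$ satisfies $\psi(\lambda)\le b+d(\lambda-\frac12)$, with $b=\psi(\frac12)$ and some $|d|\le2b$. In particular, $\Psi_\lambda\le2B$.
\item[(P3)] $\Psi_\lambda(p,q)\le\lambda D(r\|p)+(1-\lambda)D(r\|q)$ for every distribution $r$.
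\item[(P4)] $e^{-B}=1-H^2/2$. Hence $H^2\le2B\le D$, and $B\le H^2\log2$ when $H^2\le1$. On finite measures, $H^2$ satisfies data processing and $H^2(\sum p_l,\sum q_l)\le\sum H^2(p_l,q_l)$.
\end{enumerate}

Two consequences will be used repeatedly. Suppose that sets $K_1,\dots,K_u$ satisfy $H^2(p_{a,K_i},p_{a,K_j})\le1$ for all $a,i,j$. In a Hilbert space, $\sum_{i<j}\|x_i-x_j\|^2\le u\sum_i\|x_i-x_0\|^2$. With (P2) and (P4), this gives, for any set $K_0$,
\begin{equation}\label{eq:average}
\min_{1\le i<j\le u}OC_\pi(K_i,K_j)\le\frac{4\log2}{u-1}\,\E_\pi\sum_{i=1}^uH^2(p_{a,K_0},p_{a,K_i}).
\end{equation}
Next, suppose that $f_2$ is the convolution of $f_1$ with a probability measure. Adding $k-1$ common anomalies to two hypotheses then only adds independent noise, so
\begin{equation}\label{eq:single}
E(\pi,f_2)\le\min_{i\ne j}OC_\pi(\{i\},\{j\}).
\end{equation}

\section{Universal Compressed Hypothesis Testing}\label{sec:upper}

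A \emph{pool} is a set $A\subseteq[n]$, measured through $\sum_{i\in A}X_i$. Let $s_0=\lceil n/(2k)\rceil$, and let $w=(w_1,\dots,w_{s_0})$ be a probability vector. Fix nested partitions $\mathcal P_m$ of $\R$, with at most $\sqrt m$ cells each, that together generate the Borel sets. Algorithm~\ref{alg} defines a scheme $\Sigma_w$. Its decoder extends the test of \cite[Eq.~(36)]{LNV} from single variables to pools. We make no claim about its computational cost.

\begin{algorithm}[t]
\KwData{$n$, $k$, $m$, the nominal density $f_1$, and the weights $w$}
\KwResult{A set $\hat K$ of $k$ indices}
For each $s\le s_0$, measure each pool $A$ of size $s$ exactly $m_A=\lfloor mw_s/\binom ns\rfloor$ times.\\
Let $Q_A$ be the empirical distribution of these measurements on $\mathcal P_m$, and let $q_s$ be the distribution that $f_1^{*s}$ induces on $\mathcal P_m$.\\
Output a $k$-set $K'$ that minimizes $S(K')=\sum_{A:\,A\cap K'=\emptyset}m_AD(Q_A\|q_{|A|})$.
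\caption{Universal test with pooled measurements}\label{alg}
\end{algorithm}

\begin{definition}[Self-Decomposable Density]
The density of $X$ is \emph{self-decomposable} if, for every $c\in[0,1]$, $X$ has the law of $cX+W_c$ for some $W_c$ independent of $X$.
\end{definition}

This classical class contains the Gaussian, Laplace, exponential, gamma, logistic, lognormal, Student and stable densities \cite{Sato}.

\begin{theorem}\label{thm:upper}
Let $f_1$ be self-decomposable and $0<\epsilon\le1$. Put $\kappa=1$ if $f_1$ is symmetric about a point, and $\kappa=2$ otherwise. There is a constant $\Lambda$, depending only on $\epsilon$, such that the weights
\begin{equation}\label{eq:weights}
w_s=\frac1Z\Big(\frac{\kappa+\epsilon}{s}+\frac{\Lambda k}{s_0}\Big),\qquad 1\le s\le s_0,
\end{equation}
with normalizing constant $Z$, make $\Sigma_w$ a $Z$-universal scheme. Consequently,
\[
R(n,k,f_1)\le(\kappa+\epsilon)\log n+C_\epsilon k .
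\]
\end{theorem}

We bound both exponents in terms of the quantities
\[
\psi_s(\lambda)=\Psi_\lambda\big(f_2*f_1^{*(s-1)},\,f_1^{*s}\big),\qquad B_s=\psi_s(1/2),
\]
which measure how visible one anomaly is in a pool of size $s$. By data processing, $B_1\ge B_2\ge\cdots$.

\subsection{Pooled Measurements}

\begin{lemma}\label{lem:pool}
For all $f_1$, $f_2$ and $w$,
\[
E(\Sigma_w,f_2)\ge\frac2n\sum_{s\le s_0}w_s\,s\,\max\Big\{\frac12,\,1-\frac{ks}n\Big\}B_s .
\]
\end{lemma}

\begin{IEEEproof}
Let $K$ be the true set and $P_A$ the true quantized law of pool $A$. There are $e^{o(m)}$ possible collections $(Q_A)$, and each has probability at most $\exp(-\sum_Am_AD(Q_A\|P_A))$ \cite[Ch.~11]{CT}. An error requires $S(K')\le S(K)$ for some $K'\ne K$. In that case (P3) gives
\begin{align*}
\sum_Am_AD(Q_A\|P_A)&=S(K)+\sum_{A\cap K\ne\emptyset}m_AD(Q_A\|P_A)\\
&\ge S(K')+\sum_{A\cap K\ne\emptyset}m_AD(Q_A\|P_A)
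\ \ge\ 2\sum_{A\cap K'=\emptyset,\ |A\cap K|=1}m_AB(P_A,q_{|A|}).
\end{align*}
For the pools in the last sum, $B(P_A,q_{|A|})\to B_{|A|}$ as the partitions are refined.

It remains to count these pools. Put $d=|K\setminus K'|\in[1,k]$ and $x=(s-1)/(n-1)$. Then $x\le s/n$, and $s\le s_0$ implies $2kx\le1$. By a union bound, a uniform $s$-set contains a given point of $K\setminus K'$ and no other point of $K\cup K'$ with probability at least $\frac sn(1-(k+d-1)x)$. These $d$ events are disjoint, and
\[
d\big(1-(k+d-1)x\big)-(1-kx)=(d-1)\big(1-(k+d)x\big)\ge0 .
\]
So the last sum contains a fraction at least $\frac sn(1-kx)$ of the pools of size $s$.
\end{IEEEproof}

For two hypotheses that differ by one exchange, (P1) gives $\Psi_\lambda\le\psi_1(\lambda)+\psi_1(1-\lambda)\le2B_1$ for every sensing vector. Lemma~\ref{lem:reduce}(i), and Lemma~\ref{lem:pool} with $w_1=1$, therefore show that for every $f_1$,
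\begin{equation}\label{eq:trivial}
E^*(f_2)\le2B_1,\qquad R(n,k,f_1)\le n .
\end{equation}

\subsection{Arbitrary Linear Measurements}

Under self-decomposability, a nominal variable with a large coefficient creates at least as much noise as one with a small coefficient. Hence the variable with the $r$-th largest coefficient of a given sign is no more visible than in a pool of size $r$. The next lemma turns this observation into a bound on $E^*$.

\begin{lemma}\label{lem:compare}
Under the assumptions of Theorem~\ref{thm:upper}, if $k\le n/2$ and $B_1<\infty$, then
\[
E^*(f_2)\le\frac{2(\kappa+\epsilon)}n\sum_{s=1}^nB_s+\frac{C_\epsilon}{n^2}\sum_{s=1}^n(k+s)B_s .
\]
\end{lemma}

\begin{IEEEproof}
By Lemma~\ref{lem:reduce}(i), it suffices to bound $E(\pi,f_2)$ for an arbitrary $\pi$. Put $\delta=\epsilon/10$ and $n'=n-k+1>n/2$. If $n'<12/\delta^2$, the claim follows from \eqref{eq:trivial}, so assume otherwise. We use only the hypotheses $K_i=\{i\}\cup\{n'+1,\dots,n\}$, $i\in[n']$.

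\emph{Step 1: simulation by two pools.} Fix $a$. If $\kappa=2$, divide $[n']$ into the classes $\{a_i\ge0\}$ and $\{a_i<0\}$. If $\kappa=1$, use one class. Order each class by decreasing $|a_i|$, breaking ties by index, and let $r_i\ge1$ be the rank of $i$ in its class. If $l$ precedes $i$ and $X_l$ is nominal, then $a_lX_l$ has the law of $a_iX_l$ plus an independent variable. This follows from self-decomposability, together with symmetry when the signs differ.

Let $I\ni i$ and $J\ni j$ be disjoint subsets of $[n']$ of sizes $u$ and $v$. Suppose that the other members of $I$ precede $i$, and the other members of $J$ precede $j$. Under both $K_i$ and $K_j$, the measurement then has the law of
\[
a_i\sum_{l\in I}X_l+a_j\sum_{l\in J}X_l+W,
\]
where $W$ is independent of the two sums and has the same law under both hypotheses. By (P1),
\begin{equation}\label{eq:twopools}
\Psi_\lambda(p_{a,K_i},p_{a,K_j})\le\psi_u(\lambda)+\psi_v(1-\lambda).
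\end{equation}
If $i$ and $j$ are in different classes, such sets exist whenever $u\le r_i$ and $v\le r_j$. If they are in the same class and $r_i<r_j$, such sets exist whenever $u\le r_i$ and $u+v\le r_j$.

\emph{Step 2: choice of the pool sizes.} Put $\bar r_i=\lceil(1-\delta)r_i\rceil$. Call a pair \emph{close} if it lies in one class and its smaller rank exceeds $\delta$ times its larger rank.

For a pair that is not close we may take $u=\bar r_i$ and $v=\bar r_j$. Indeed, $r_i\le\delta r_j$ implies $\bar r_j\le r_j-r_i$. For a close pair with $r_i<r_j$, take $u=\lceil r_i/2\rceil$ and $v=\lceil r_j/2\rceil$. By (P2), the right side of \eqref{eq:twopools} is then at most $e_{ij}:=4B_{\lceil r_i/2\rceil}$. With $e_{ij}=0$ for the pairs that are not close, every pair satisfies
\begin{equation}\label{eq:separable}
\Psi_\lambda(p_{a,K_i},p_{a,K_j})\le\psi_{\bar r_i}(\lambda)+\psi_{\bar r_j}(1-\lambda)+e_{ij}.
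\end{equation}

Each rank occurs at most $\kappa$ times, and an index of rank $r$ has fewer than $r/\delta$ close partners of larger rank. Also, at most $\kappa s/(1-\delta)$ indices have $\bar r_i\le s$. Since $B_s$ is nonincreasing, it follows that
\begin{equation}\label{eq:sums}
\sum_{\{i,j\}}e_{ij}\le\frac{32}\delta\sum_{s=1}^nsB_s,\qquad
\sum_{i\le n'}B_{\bar r_i}\le\frac\kappa{1-\delta}\sum_{s=1}^nB_s=:n'\bar b .
\end{equation}

\emph{Step 3: choice of the pair.} As in Berlekamp's zero-rate bound \cite{SGB}, we look for a pair for which $\lambda=\frac12$ is almost optimal. Apply (P2) to $\E_\pi\psi_{\bar r_i}(\lambda)$, obtaining numbers $b_i$ and $d_i$ with $|d_i|\le2b_i$.

By \eqref{eq:sums} and Markov's inequality, at least $2\delta n'/3$ indices have $b_i\le(1+\delta)\bar b$. Their slopes $d_i$ lie in $[-3\bar b,3\bar b]$, which is covered by at most $4/\delta$ intervals of length $2\delta\bar b$. So at least $\delta^2n'/6\ge2$ of these indices have slopes in one interval. They form at least $\delta^4n'^2/144$ pairs. By \eqref{eq:sums}, one of these pairs has $\E_\pi e_{ij}\le C_\epsilon n^{-2}\sum_ssB_s$. For this pair, \eqref{eq:separable} gives
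\[
OC_\pi(K_i,K_j)\le b_i+b_j+\tfrac12|d_i-d_j|+\E_\pi e_{ij}\le(2+3\delta)\bar b+\frac{C_\epsilon}{n^2}\sum_{s=1}^nsB_s .
\]
The lemma follows because $(2+3\delta)\kappa/(1-\delta)\le2(\kappa+\epsilon)$ and $1/n'\le1/n+2k/n^2$.
\end{IEEEproof}

\subsection{Choice of the Weights}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
If $B_1=\infty$, Lemma~\ref{lem:pool} gives an infinite exponent. If $k>n/2$, then $s_0=1$ and $\Sigma_w$ is $n$-universal, so $\Lambda\ge2$ suffices.

In the remaining case put $F=\frac k{s_0}\sum_{s\le s_0}sB_s$. Monotonicity gives $F\ge ks_0B_{s_0}/2\ge nB_{s_0}/4$, and so $\sum_{s_0<s\le n}B_s\le4F$. Moreover, $(k+s)/n$ is at most $2ks/s_0$ for $s\le s_0$, and at most $2$ for all $s\le n$. Lemma~\ref{lem:compare} therefore gives a constant $C'_\epsilon$ with
\[
\frac n2E^*(f_2)\le(\kappa+\epsilon)\sum_{s\le s_0}B_s+C'_\epsilon F .
\]
In Lemma~\ref{lem:pool}, use the factor $1-ks/n$ for the first term of \eqref{eq:weights} and the factor $\frac12$ for the second. Since $\kappa+\epsilon\le3$ and $s_0\le n$,
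\[
\frac n2Z\,E(\Sigma_w,f_2)\ge(\kappa+\epsilon)\sum_{s\le s_0}B_s-3F+\frac\Lambda2F .
\]
Thus $\Lambda=2C'_\epsilon+6$ suffices. Finally, $Z\le(\kappa+\epsilon)(1+\log n)+\Lambda k$.
\end{IEEEproof}

\section{Examples with an Unknown Pool Size}\label{sec:scale}

A large disturbance is best sought in large pools, while a small one is visible only in small pools. The two examples in this section show that one measurement cannot serve many of these scales well.

\subsection{Example 1: Gaussian random variables with rare jumps}

\begin{theorem}\label{thm:gauss}
If $f_1$ is Gaussian, every $\rho$-universal scheme satisfies
\[
\rho\ge\Big(1-\frac1n\Big)\sum_{s=1}^n\frac1s\ge\log n .
\]
It suffices to test the scheme on mixtures of two Gaussian densities. For $k=1$, the bound also holds if each of the $m$ sensing vectors may depend on the earlier observations, with the same nonadaptive benchmark $E^*$.
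\end{theorem}

\begin{IEEEproof}
After an affine change of variables, $f_1=\varphi$. Let $\pi$ be given by Lemma~\ref{lem:reduce}(i), and put $\nu(t)=\E_\pi\#\{i:a_i^2\ge t\}$. Fix $s\in[n]$ and $0<t<t'<1/s$. Let
\[
f_2(x)=(1-\eta)\varphi(x)+\eta\,\varphi(x-L),\qquad L=\sqrt{2\log(1/\eta)/t'},
\]
so that an anomalous variable jumps by $L$ with probability $\eta$. We show that, as $\eta\to0$,
\begin{equation}\label{eq:jumps}
E^*(f_2)\ge\frac{\eta s}n-o(\eta),\qquad E(\Sigma,f_2)\le\frac{\eta\,\nu(t)}{n-1}+o(\eta).
\end{equation}

\emph{The tuned design.} Take a unit vector with $s$ distinct entries larger than $\sqrt{t'}$ and all other entries zero, and permute it uniformly. For $a_i\ne0$ let $I_i=[La_i-\sqrt L,La_i+\sqrt L]$. These intervals are disjoint for small $\eta$.

With no jump, $Y$ falls in $I_i$ with probability at most $\eta^{a_i^2/t'+o(1)}=o(\eta)$. A single jump at an index other than $i$ contributes $o(\eta)$, and several jumps contribute $O(\eta^2)$. So under $K$ the probability of $I_i$ is $\eta\mathbf 1\{i\in K\}+o(\eta)$. By (P4),
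\[
B(p_{a,K},p_{a,K'})\ge\frac\eta2\,\#\{i\in K\triangle K':a_i\ne0\}-o(\eta).
\]
The count has mean at least $2s/n$, and Lemma~\ref{lem:reduce}(ii) gives the first bound in \eqref{eq:jumps}.

\emph{The given design.} We claim that, uniformly over unit vectors $a$,
\begin{equation}\label{eq:KL}
D(\varphi\|p_{a,\{i\}})\le\eta\,\mathbf 1\{a_i^2\ge t\}+o(\eta).
\end{equation}
The left side is always at most $-\log(1-\eta)$. Now let $a_i^2<t$. Put $\mu=La_i$, $\ell=e^{\mu G-\mu^2/2}$ with $G\sim\cN(0,1)$, and $x=\eta(\ell-1)$. Then $\E x=0$, and $x-\log(1+x)\le\min\{x^2,|x|\}$ for $x\ge-\frac12$. Therefore
\[
D(\varphi\|p_{a,\{i\}})=\E[x-\log(1+x)]\le\eta^2+\eta\,\E[\ell\min\{1,\eta\ell\}]
=\eta^2+\eta\,\E\min\{1,\eta e^{\mu^2/2+\mu G}\}.
\]
The last expectation tends to zero uniformly, because $\eta e^{\mu^2/2}\le\eta^{1-t/t'}$ and $|\mu|\le\sqrt{2\log(1/\eta)}$. This proves \eqref{eq:KL}.

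The two smallest of the numbers $\pi(a_i^2\ge t)$ are both at most $\nu(t)/(n-1)$. Apply \eqref{eq:single} to these two indices, and use (P3) with $r=\varphi$. This gives the second bound in \eqref{eq:jumps}.

\emph{Summing over the scales.} By \eqref{eq:jumps}, $\rho\,\nu(t)\ge(1-1/n)s$ whenever $s\le n$ and $t<1/s$. Since $\int_0^1\nu(t)\,dt=\E_\pi\|a\|^2=1$,
\[
\rho\ge\Big(1-\frac1n\Big)\int_0^1\#\{s\le n:t<1/s\}\,dt=\Big(1-\frac1n\Big)\sum_{s=1}^n\frac1s .
\]
The harmonic sum exceeds $\log n+0.57$, and it is below $0.53n$ for $n\ge4$. So the right side is at least $\log n$ for $n\ge4$, and the cases $n=2,3$ are checked directly.

\emph{Adaptive schemes with $k=1$.} Let $P_0$ be the law of the observations when no variable is anomalous, and $P_i$ their law when $i$ is anomalous. Let $\pi_m$ be the expected empirical distribution of the normalized sensing vectors under $P_0$. It does not depend on $f_2$. The chain rule and data processing give
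\[
m\,\E_{\pi_m}D(\varphi\|p_{a,\{i\}})=D(P_0\|P_i)\ge P_0(\hat K\ne\{i\})\log(1/\Perr)-\log2 .
\]
Sum over $i$, using \eqref{eq:KL} and $\sum_iP_0(\hat K\ne\{i\})\ge n-1$. Pass to a subsequence along which $\pi_m$ converges weakly, and call the limit $\pi$. The sets $\{a_i^2\ge t\}$ are closed, so the second bound in \eqref{eq:jumps} holds for this $\pi$. The rest of the proof is unchanged.
\end{IEEEproof}

The inequality $\rho\,\nu(t)\ge(1-1/n)s$ also applies to the designs used earlier. With $s=n$, it shows that a design mixing at most $d$ variables has $\rho\ge(n-1)/d$. This covers separate observations and the two-variable and six-variable designs of \cite{CXL}. With $s=1$ and $t\to1$, it shows that $\pi$ must give positive mass to separate observations. Hence Gaussian random sensing vectors are not $\rho$-universal for any finite $\rho$.

\subsection{Example 2: nominal random variables with finite variance}

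\begin{theorem}\label{thm:general}
Suppose that $f_1$ has finite variance and is bounded below by a positive constant on some interval. Then $R(n,k,f_1)\ge c(f_1)\log(n/2k)$ for a constant $c(f_1)>0$.
\end{theorem}

\begin{IEEEproof}
Normalize $f_1$ to have mean $0$ and variance $1$. For each power of two $s\le s_0$, let
\[
f_2^{(s)}=\tfrac12f_1+\tfrac12f_1*\varphi_s ,
\]
and write $p^{(s)}_{a,K}$ for the corresponding output densities.

\emph{The tuned design.} A nominal pool of size $s$ has $\E\cos(Y/\sqrt s)\ge\frac12$. One anomaly multiplies this expectation by $(1+e^{-1/2})/2$, and so changes it by more than $0.098$. Since $\|p-q\|_1\le2H(p,q)$, (P4) gives $B_s\ge10^{-3}$. Lemma~\ref{lem:pool} with $w_s=1$ now gives
\begin{equation}\label{eq:tuned}
E^*(f_2^{(s)})\ge10^{-3}s/n .
\end{equation}

\emph{A smoothing estimate.} Let $J(z)=\int z'^2/z$ denote Fisher information. For a smooth compactly supported density $z$,
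\begin{equation}\label{eq:heat}
H(z*z,\ z*z*\varphi_t)\le tJ(z)/4 .
\end{equation}
To see this, put $z_t=z*\varphi_{t/2}$ and $h_t=z_t*z_t$. Then $\partial_th_t=\frac12h_t''$ and $h_t''=z_t'*z_t'$. The Cauchy--Schwarz inequality gives
\[
(h_t'')^2\le h_t\cdot\big[(z_t'^2/z_t)*(z_t'^2/z_t)\big],
\]
so $\int(h_t'')^2/h_t\le J(z_t)^2\le J(z)^2$; compare \cite{BCG}. Thus $\|\partial_t\sqrt{h_t}\|_2\le J(z)/4$, and integration in $t$ proves \eqref{eq:heat}.

\emph{The given design.} By assumption, we can write $f_1=\beta\,u*u+(1-\beta)v$. Here $\beta>0$, $v$ is a density, and $u$ is a smooth compactly supported density with $J(u)\le J_0$ for some finite $J_0\ge1$. Let the independent Bernoulli$(\beta)$ variables $\zeta_j$ indicate that the nominal part of $X_j$ comes from $u*u$, and put $\tau=\sum_j\zeta_ja_j^2$.

Given $\zeta$ with $\tau>0$, the nominal measurement has an independent summand with density $z*z$. Here $z$ is the density of $\sum_j\zeta_ja_jU_j$, with independent $U_j\sim u$. Stam's inequality \cite{Stam} states that $1/J$ is superadditive under convolution, so $J(z)\le J_0/\tau$. By \eqref{eq:heat} and (P4), for $a_i\ne0$,
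\[
H^2\big(p_{a,\emptyset},p^{(s)}_{a,\{i\}}\big)\le\E_\zeta\min\big\{1,(sJ_0a_i^2/\tau)^2\big\},
\]
where the minimum is $1$ if $\tau=0$. Indices with $a_i=0$ contribute nothing and are omitted below.

A sum over powers of two satisfies $\sum_ss^{-1}\min\{1,s^2y^2\}\le4\min\{1,y\}$ for $y\ge0$. Also, with $\tau_i=\tau-\zeta_ia_i^2$ and the convention $0/0=0$,
\[
\E\min\Big\{1,\frac{a_i^2}\tau\Big\}\le2\,\E\frac{a_i^2}{a_i^2+\tau_i}=\frac2\beta\,\E\frac{\zeta_ia_i^2}\tau .
\]
The last expectations sum over $i$ to at most $1$. Hence every $a$ satisfies
\[
\sum_s\frac1s\sum_iH^2\big(p_{a,\emptyset},p^{(s)}_{a,\{i\}}\big)\le\frac{8J_0}\beta .
\]
All the densities $p^{(s)}_{a,\{i\}}$ dominate $\frac12p_{a,\emptyset}$, so their pairwise $H^2$ is at most $1$. By \eqref{eq:average} and \eqref{eq:single}, every $\pi$ therefore satisfies
\[
\sum_s\frac ns\,E(\pi,f_2^{(s)})\le\frac{48J_0}\beta .
\]
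If $\pi$ comes from a $\rho$-universal scheme, each term is at least $10^{-3}/\rho$ by \eqref{eq:tuned}. There are at least $\log_2(n/2k)$ terms, and the theorem follows.
\end{IEEEproof}

\section{Examples with an Unknown Sensing Direction}\label{sec:direction}

We now construct densities for which one particular sensing vector reveals one bit about each of many variables, while a design that does not know this vector obtains only bounded information in total. The densities are classical Riesz products \cite{Zygmund} under a Gaussian envelope. The use of algebraically independent coefficients is in the spirit of real interference alignment \cite{MGMK}.

\subsection{Mixed observations of Riesz products}

Fix finitely many frequencies $\omega_h$ that are linearly independent over $\mathbb Q$, and a large parameter $M$. For amplitudes $c_h\in(0,\frac12]$, let $g_c$ be the even density proportional to
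\[
\varphi(x)\prod_h\big(1+2c_h\cos(M\omega_hx)\big)=\varphi(x)\sum_zc^{|z|}e^{\ii M\omega(z)x}.
\]
Here $z$ ranges over arrays with entries in $\{-1,0,1\}$, $\omega(z)=\sum_hz_h\omega_h$, and $c^{|z|}=\prod_hc_h^{|z_h|}$. The map $z\mapsto\omega(z)$ is injective. So, as $M\to\infty$, the normalizing constant tends to $1$, and the characteristic function of $g_c$ at $M\omega(z)$ tends to $c^{|z|}$.

Let $V_i\sim g_{c_i}$ be independent, with amplitude vectors $c_1,\dots,c_u$, and let $a\in\R^u$ be a unit vector. Integrating over the orthogonal complement of $a$ shows that $\langle a,V\rangle$ has density
\begin{equation}\label{eq:riesz}
(1+o(1))\,\varphi(y)\sum_{z_1,\dots,z_u}\Big(\prod_ic_i^{|z_i|}\Big)e^{\ii M\langle\Omega,a\rangle y}\,e^{-M^2\operatorname{dist}(\Omega,\R a)^2/2},
\end{equation}
where $\Omega=(\omega(z_1),\dots,\omega(z_u))$ and the prefactor comes only from normalization. Call $(z_1,\dots,z_u)$ \emph{resonant for $a$} if $\Omega\in\R a$. The other terms tend to zero in $L^1$. They also do so if $a$ is replaced in \eqref{eq:riesz} by unit vectors $a_M\to a$.

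\begin{lemma}\label{lem:key}
Suppose that the frequencies include the distinct numbers $\theta_db_j$, $d\in[T]$, $j\in[n]$. Suppose also that $V_j$ has amplitude $\gamma_j$ at each of $\theta_1b_j,\dots,\theta_Tb_j$. For $U\subseteq[n]$ put $W=\sum_{j\in U}b_jV_j$ and $\gamma=\prod_{j\in U}\gamma_j$. Then
\[
\limsup_{M\to\infty}\ \E\Big(\frac1T\sum_{d=1}^T\cos(M\theta_dW)-\gamma\Big)^2\le\frac1T .
\]
\end{lemma}

\begin{IEEEproof}
The characteristic function of $W$ tends to $\gamma$ at $M\theta_d$, and to $\gamma^2$ at $M(\theta_d\pm\theta_{d'})$ for $d\ne d'$. In the limit, the $T$ cosines therefore have mean $\gamma$ and are uncorrelated. Each has variance at most $1$.
\end{IEEEproof}

Below, $\alpha_j$ is the reciprocal of the $j$-th prime, so that $\prod_{j\in U}\alpha_j$ determines $U$. We call a vector \emph{level} if all its nonzero entries have the same absolute value.

\subsection{Example 3: $k$ anomalous random variables and any nominal density}

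\begin{theorem}\label{thm:k}
For every density $f_1$ and all $1\le k<n$, we have $k/25\le R(n,k,f_1)\le n$.
\end{theorem}

\begin{IEEEproof}
The upper bound is \eqref{eq:trivial}. For the lower bound, fix a scheme, its measure $\pi$ from Lemma~\ref{lem:reduce}(i), and $\epsilon>0$. We construct $f_2$ with
\begin{equation}\label{eq:goal}
E^*(f_2)\ge\log2-\epsilon,\qquad E(\pi,f_2)\le\frac{25\log2}k+\epsilon .
\end{equation}
Letting $\epsilon\to0$ then proves the theorem.

\emph{The construction.} Let $T$ be large in terms of $n$ and $\epsilon$. Choose $b\in[1,2]^n$ and $\theta\in[1,2]^T$, whose products $\theta_db_j$ will be the frequencies, with two properties.
\begin{enumerate}
\item[(a)] The $n+T$ coordinates are algebraically independent over $\mathbb Q$.
\item[(b)] For $\pi$-almost every $a$, whenever $a_i,a_j\ne0$ and $\omega(z)/a_i=\omega(z')/a_j$, we have $z/a_i=z'/a_j$.
\end{enumerate}
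For fixed $a$, a violation of (b) puts $(b,\theta)$ in the zero set of one of finitely many nonzero polynomials. By Fubini's theorem, almost every $(b,\theta)$ therefore satisfies both properties.

Let $g$ be the Riesz density with amplitude $\alpha_j$ at $\theta_db_j$, for all $d$ and $j$. Let $f_2$ be the density of $X^0+L\xi V$, where $X^0\sim f_1$, $V\sim g$ and the fair bit $\xi$ are independent. Then $B(f_1,f_2)<\infty$. Under $K$,
\begin{equation}\label{eq:active}
Y=\langle a,X^0\rangle+L\sum_{i\in U}a_iV_i ,
\end{equation}
where $X^0$ now has $n$ nominal coordinates and $U$ is a uniform random subset of $K$. We choose $M$ large, and then $L$ large in terms of $M$.

\emph{The tuned design.} Use the single vector $b$. For fixed $M$, the statistic of Lemma~\ref{lem:key} is bounded and continuous, and $\langle b,X^0\rangle/L\to0$ as $L\to\infty$. Evaluate this statistic at $Y/L$ and round it to the nearest product of distinct $\alpha_j$. For large $T$, $M$ and $L$, this recovers $U$ with probability as close to $1$ as we wish.

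The laws of $U$ under $K\ne K'$ have Bhattacharyya coefficient $2^{|K\cap K'|-k}\le\frac12$. This coefficient is continuous on a finite alphabet. Data processing and Lemma~\ref{lem:reduce}(ii) give the first bound in \eqref{eq:goal}.

\emph{The given design.} Fix $a$ as in (b), and call $U$ level if $(a_i)_{i\in U}$ is level. Let $g_U$ be the law of $\sum_{i\in U}a_iV_i$, and put $v_U=\sum_{i\in U}a_i^2$.

If $U$ is not level, then only the zero tuple is resonant for $(a_i)_{i\in U}$. Indeed, by (b), the arrays $z_i/a_i$ with $a_i\ne0$ must all agree, and two different values of $|a_i|$ force them to vanish. By \eqref{eq:riesz}, $g_U\to\cN(0,v_U)$ in total variation. If $U$ is level, then, because $g$ is even, $g_U$ depends only on the number and the common magnitude of the nonzero coefficients.

Put $\bar g_U=g_U$ for level $U$, and $\bar g_U=\cN(0,v_U)$ otherwise. With $U$ a uniform subset of $[k+1]$, let $\mu=\E\bar g_U$ and $\mu_i=\E\bar g_{U\setminus\{i\}}$. We claim that
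\begin{equation}\label{eq:254}
\sum_{i=1}^{k+1}H^2(\mu,\mu_i)\le4+\frac94 .
\end{equation}
Indices with $a_i=0$ have no effect and may be deleted; if none remain, the sum is zero. Split $\mu$ into two parts according to whether $U$ is level, and split $\mu_i$ according to whether $U\setminus\{i\}$ is level. By (P4), we may treat the parts separately.

For the non-level parts, compare the terms belonging to the same $U$. They differ only if $U$ is not level and $i\in U$. If $U\setminus\{i\}$ is not level either, the squared distance is
\[
H^2\big(\cN(0,v_U),\cN(0,v_U-a_i^2)\big)\le2a_i^2/v_U ,
\]
because two centered Gaussians with variance ratio $y\le1$ have Bhattacharyya coefficient $(2\sqrt y/(1+y))^{1/2}\ge y$. If $U\setminus\{i\}$ is level, the squared distance is $1$, and this happens for at most two $i\in U$. The sum over $i$ is thus at most $4$ for each $U$.

For the level parts, group the indices into $r$ classes by the value of $|a_i|$. Label a level set by its class $C$ and its size $u$, counting the empty set once in every class. By data processing it suffices to compare the masses of these labels. Let $x\ge r-1$ be the number of indices outside $C$. The label $(C,u)$ has mass $2^{-x}2^{-|C|}\binom{|C|}u$.

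The set $U\setminus\{i\}$ has the law of $U$ given $i\notin U$. This conditioning multiplies the mass by $2$ if $i\notin C$, and by $2(1-u/|C|)$ if $i\in C$. Since $(\sqrt y-1)^2\le(y-1)^2$, the class $C$ contributes at most
\[
2^{-x}\Big(x+|C|\,\E\big(1-2u/|C|\big)^2\Big)=2^{-x}(x+1)\le r2^{1-r},
\]
where $u$ is Binomial$(|C|,\frac12)$. All classes together contribute at most $r^22^{1-r}\le\frac94$. This proves \eqref{eq:254}.

Now take $K_0=[k+1]$ and $K_i=K_0\setminus\{i\}$. By \eqref{eq:active}, data processing and dominated convergence,
\[
\E_\pi\sum_{i=1}^{k+1}H^2(p_{a,K_0},p_{a,K_i})\le\frac{25}4+o(1)\qquad(M\to\infty),
\]
uniformly in $L$. Both $p_{a,K_i}$ and $p_{a,K_j}$ dominate $\frac12p_{a,K_i\cap K_j}$. Hence \eqref{eq:average} applies and gives the second bound in \eqref{eq:goal}.
\end{IEEEproof}

\begin{corollary}
If $f_1$ is self-decomposable and has finite variance, then for all $1\le k<n$,
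\[
c(f_1)\,(k+\log n)\le R(n,k,f_1)\le C\,(k+\log n),
\]
where $c(f_1)>0$ and $C$ is absolute. If $f_1$ is Gaussian, $n\to\infty$ and $k=o(\log n)$, then $R(n,k,f_1)=(1+o(1))\log n$.
\end{corollary}

\begin{IEEEproof}
Every self-decomposable law is unimodal \cite{Yamazato}, so $f_1$ is bounded below on an interval. Combine Theorems~\ref{thm:upper}, \ref{thm:gauss}, \ref{thm:general} and~\ref{thm:k}, using $\log(2k)\le k$.
\end{IEEEproof}

\subsection{Example 4: $k=1$ anomalous random variable and an oscillating nominal density}

Our last example shows that Theorem~\ref{thm:upper} does not extend to all nominal densities, even smooth symmetric ones with light tails.

\begin{theorem}\label{thm:n}
For every $n\ge2$ there is a smooth even density $f_1$, bounded by a multiple of $\varphi$, such that $R(n,1,f_1)\ge(n-1)/9$.
\end{theorem}

\begin{IEEEproof}
\emph{The construction.} Let $T$ be large in terms of $n$. Put $A=3^{Tn}$, and take an integer $N\ge2\log(A+1)$. Choose $b^l\in[1,2]^n$ and $\theta^l\in[1,2]^T$, $l\in[N]$, with all coordinates algebraically independent. The frequencies are the products $\theta^l_db^l_j$, and those with the same $l$ form a \emph{block}.

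For $\xi\in\{0,1\}^N$, let $g_\xi$ have amplitude $\alpha_j^{1+\xi_l}$ at $\theta^l_db^l_j$. Let $f_1$ be the average of all $g_\xi$, and let $f_2^{(l)}$ be the average of those with $\xi_l=0$. A nominal variable $X_i$ thus carries hidden fair bits $\xi_{1,i},\dots,\xi_{N,i}$. The output density $p^{(l)}_{a,\{i\}}$ is that of a nominal measurement conditioned on $\xi_{l,i}=0$.

\emph{The tuned design.} By Lemma~\ref{lem:key}, for large $T$ and $M$, the vector $b^l$ reveals $(\xi_{l,1},\dots,\xi_{l,n})$ with probability as close to $1$ as we wish. Under two different hypotheses, the laws of these bits have Bhattacharyya coefficient $\frac12$. We can therefore arrange that $E^*(f_2^{(l)})\ge\frac89\log2$ for all $l$. By data processing from the hidden bits, we also have $H^2(p^{(l)}_{a,\{i\}},p^{(l)}_{a,\{j\}})\le1$ for every $a$.

\emph{An arbitrary design.} We claim that, for large $M$, every unit vector $a$ satisfies
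\begin{equation}\label{eq:blocks}
\sum_{l=1}^N\sum_{i=1}^nH^2\big(p_{a,\emptyset},p^{(l)}_{a,\{i\}}\big)\le2N .
\end{equation}
Given the claim, every $\pi$ has a block $l$ whose inner sum has mean at most $2$. Then \eqref{eq:average} gives $E(\pi,f_2^{(l)})\le8\log2/(n-1)$, and the theorem follows from Lemma~\ref{lem:reduce}(i).

By compactness, it suffices to bound the sum in \eqref{eq:blocks} by $N+o(1)$ along any sequence with $M\to\infty$ and $a_M\to a$. Up to $o(1)$ in $L^1$, the conditional density of $Y$ given all the bits consists of the terms of \eqref{eq:riesz} that are resonant for $a$.

Suppose first that $a$ is level, with support $C$. The resonant tuples have the form $z_i=\operatorname{sgn}(a_i)z$. Their coefficients depend on the bits only through the $N$ independent counts $\sum_{i\in C}\xi_{l,i}$. So, up to $o(1)$ in total variation, $Y$ is a random function of these counts. Conditioning on $\xi_{l,i}=0$ leaves their law unchanged if $i\notin C$. If $i\in C$, it moves their law by at most $1/|C|$ in $H^2$, by the binomial calculation in Example~3. The sum is therefore at most $N+o(1)$.

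Suppose next that $a$ is not level, so that some ratio $t=a_j/a_i$ lies outside $\{0,\pm1\}$. We show that there are at most $A$ resonant tuples. A resonant tuple is determined by $z=z_i$, and this array satisfies $t\,\omega(z)=\omega(z')$ for some $z'$. Assume that there is a nonzero solution $z$.

By algebraic independence, we may regard each $\omega(z)$ as a bilinear polynomial in $(\theta,b)$, and $t$ as a ratio of two such polynomials. This ratio is not constant, since $z'=tz$ would force $t\in\{0,\pm1\}$. In lowest terms, its denominator $Q$ therefore has degree $1$ or $2$, and $Q$ divides $\omega(z)$ for every solution $z$. If $\deg Q=2$, the nonzero solution is unique up to sign. If $\deg Q=1$, every nonzero solution gives a product of a linear form in $\theta$ and a linear form in $b$. No monomial of $\omega(z)$ mixes two blocks, so $z$ is supported on the single block whose variables occur in $Q$. In both cases there are at most $3^{Tn}=A$ solutions.

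Each term of the sum in \eqref{eq:riesz} has modulus at most $1$. After a change of $o(1)$ in $L^1$, all the conditional densities of $Y$ are thus at most $(A+1)\varphi$. For this modified channel, the mutual information between $Y$ and all the bits is at most $\log(A+1)$. By (P4), the $(l,i)$ term of \eqref{eq:blocks} is at most $2I(\xi_{l,i};Y)$. The bits are independent, so the sum is at most $2\log(A+1)\le N$. The original sum is at most $N+o(1)$, which proves the claim.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}

For a known self-decomposable nominal density of finite variance and predetermined linear measurements, not knowing the anomalous density costs a factor $\Theta(k+\log n)$ in the error exponent. The logarithm pays for the unknown number of variables to mix, and the term $k$ pays for the unknown coefficients. Both costs arise in the design, since they persist when the decoder knows the anomaly. Unweighted pools attain the optimal order, and they attain the optimal leading constant for Gaussian nominal variables when $k=o(\log n)$.

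Some questions remain. We have not determined the best constant in front of $k$, or the price for adaptive measurements when $k\ge2$. The densities that force the term $k$ oscillate rapidly, and it would be useful to know which regularity conditions on $f_2$ remove that term. Finally, our results concern the limit $m\to\infty$, and a finite-sample version with an efficient decoder is open.

\begin{thebibliography}{99}
\bibitem{CXL} M. Cho, W. Xu, and L. Lai, ``Compressed hypothesis testing: To mix or not to mix?'' arXiv:1609.07528.
\bibitem{XL} W. Xu and L. Lai, ``Compressed hypothesis testing: To mix or not to mix?'' in \emph{Proc. 51st Allerton Conf.}, 2013, pp. 1443--1449.
\bibitem{LNV} Y. Li, S. Nitinawarat, and V. V. Veeravalli, ``Universal outlier hypothesis testing,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014; arXiv:1302.4776.
\bibitem{Durgin} N. Durgin, R. Grotheer, C. Huang, S. Li, A. Ma, D. Needell, and J. Qin, ``Compressed anomaly detection with multiple mixed observations,'' arXiv:1801.10264.
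\bibitem{Geiger} B. C. Geiger, T. Koch, J. Mihaljevi\'c, and M. Toller, ``Universal outlier hypothesis testing via mean- and median-based tests,'' arXiv:2601.00712.
\bibitem{ZZ} L. Zhu and L. Zhou, ``Exponentially consistent low-complexity outlier hypothesis testing for continuous sequences,'' arXiv:2601.19248.
\bibitem{TFM} A. Tsopelakos, G. Fellouris, and O. Milenkovic, ``Sequential anomaly identification with sampling constraints for composite hypotheses,'' arXiv:2611.10921.
\bibitem{ABM} J.-Y. Audibert, S. Bubeck, and R. Munos, ``Best arm identification in multi-armed bandits,'' in \emph{Proc. COLT}, 2010.
\bibitem{CL} A. Carpentier and A. Locatelli, ``Tight (lower) bounds for the fixed budget best arm identification bandit problem,'' in \emph{Proc. COLT}, 2016.
\bibitem{Sato} K. Sato, \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge Univ. Press, 1999.
\bibitem{CT} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.
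\bibitem{SGB} C. E. Shannon, R. G. Gallager, and E. R. Berlekamp, ``Lower bounds to error probability for coding on discrete memoryless channels, I and II,'' \emph{Inform. Control}, vol. 10, 1967.
\bibitem{BCG} S. G. Bobkov, G. P. Chistyakov, and F. G\"otze, ``Fisher information and the central limit theorem,'' \emph{Probab. Theory Related Fields}, vol. 159, 2014.
\bibitem{Stam} A. J. Stam, ``Some inequalities satisfied by the quantities of information of Fisher and Shannon,'' \emph{Inform. Control}, vol. 2, 1959.
\bibitem{Zygmund} A. Zygmund, \emph{Trigonometric Series}, 2nd ed. Cambridge Univ. Press, 1959.
\bibitem{MGMK} A. S. Motahari, S. Oveis-Gharan, M.-A. Maddah-Ali, and A. K. Khandani, ``Real interference alignment: Exploiting the potential of single antenna systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{Yamazato} M. Yamazato, ``Unimodality of infinitely divisible distribution functions of class $L$,'' \emph{Ann. Probab.}, vol. 6, 1978.
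\end{thebibliography}

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:reduce}}

\begin{IEEEproof}
For (ii), use each vector $a$ exactly $\lfloor m\pi(a)\rfloor$ times, decode by maximum likelihood, and apply the Bhattacharyya and union bounds.

For (i), we follow the tilting argument of \cite{SGB}. Let $\pi_m$ be the empirical distribution of the $m$ normalized sensing vectors. Pass to a subsequence with weak limit $\pi$. This choice involves neither $f_2$ nor the decoder.

Fix $f_2$ and $k$-sets $K\ne K'$. By (P1) and (P2),
\[
0\le\Psi_\lambda(p_{a,K},p_{a,K'})\le\Gamma:=2nB(f_1,f_2)<\infty .
\]
The map $a\mapsto p_{a,K}$ is continuous in $L^1$. Indeed, $\langle a,\cdot\rangle$ can locally be completed to an invertible linear map that depends continuously on $a$, and such changes of variables act continuously on $L^1(\R^n)$. Hence $\Psi_\lambda(p_{a,K},p_{a,K'})$ is continuous in $a$.

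Let $P$ and $Q$ be the densities of all $m$ observations under $K$ and $K'$, and put $\Phi(\lambda)=\Psi_\lambda(P,Q)$. Then $\Phi(\lambda)/m\to\E_\pi\Psi_\lambda(p_{a,K},p_{a,K'})$. By concavity, the convergence is uniform on $[\delta,1-\delta]$ for each $\delta\in(0,\frac12)$.

Let $\lambda$ maximize $\Phi$ on $[\delta,1-\delta]$, and take expectations under the product density $e^{\Phi(\lambda)}P^\lambda Q^{1-\lambda}$. The variable $\ell=\log(P/Q)$ has mean $-\Phi'(\lambda)$. It is a sum of $m$ independent terms $\ell_j$ with $\E e^{\pm\delta\ell_j}\le e^\Gamma$, so its variance is $O(m)$. With $h(x)=\max\{\lambda x,-(1-\lambda)x\}$,
\[
2\Perr\ge\int\min\{P,Q\}=e^{-\Phi(\lambda)}\,\E e^{-h(\ell)}.
\]
Since $h$ is $1$-Lipschitz, Jensen's inequality gives
\[
-\log(2\Perr)\le\Phi(\lambda)+h(-\Phi'(\lambda))+O(\sqrt m).
\]
At an interior maximum, $\Phi'(\lambda)=0$. At $\lambda=\delta$, concavity and nonnegativity give $0\le-\Phi'(\lambda)\le\Phi(\lambda)/(1-\delta)$. The other endpoint is symmetric. In all cases,
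\[
-\log(2\Perr)\le\frac{\Phi(\lambda)}{1-\delta}+O(\sqrt m).
\]
Let $m\to\infty$ along the subsequence, and then let $\delta\to0$. This gives $E(\Sigma,f_2)\le OC_\pi(K,K')$ for every pair $K\ne K'$, which proves (i).
\end{IEEEproof}

\end{document}
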